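# The price of coherence in approximate counterfactual inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical causal model (GCM) does not determine counterfactual probabilities. Geiger, Carata and Schölkopf showed that a simple formula approximates them with Kullback–Leibler error at most $H(E\mid Z)$, the entropy of the evidence given the root variables. Its answers, however, need not be the counterfactuals of any functional causal model (FCM).

We show that this defect cannot in general be repaired without losing the guarantee. Consider finite-valued GCMs with $m$ noisy non-root variables, and take the worst case over all FCMs with independent background variables that induce the GCM. We construct a binary GCM and a single query with $H(E\mid Z)\le2$ on which every FCM inducing the GCM has worst-case error at least $m/2$ bits. The order is optimal: for every GCM, the FCM with independent responses has error at most $H(E\mid Z)+m\log_2 5$ on all queries, whatever the domain sizes.

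Mixtures of FCMs do not restore the guarantee. Serving $N$ queries costs an additional $\log_2N$ bits in the worst case, to within one bit. Serving all queries can force error $\Omega(m^{1/3})$ with one bit of evidence. If the error is measured separately at each value of the roots, one bit of non-root evidence can force error $m$.

## 1 Introduction

Would a slow request have been fast under a different configuration? Geiger, Carata and Schölkopf [1] treat such debugging questions as counterfactuals. Experiments on a system usually reveal only a GCM, whereas counterfactuals depend on the underlying FCM. They therefore analyze an approximation that keeps the root variables and redraws all other randomness. Its error is at most $H(E\mid Z)$, however large the system is.

This approximation is *incoherent*. For instance, it can predict that an intervention which changes nothing would have changed the outcome. Much later work avoids this by completing the GCM to one FCM [4, 7, 8], or by averaging over FCMs [9, 10, 11]. One would like to have both coherence and an error bound that does not grow with the system. We prove that this is impossible in general, and quantify the loss.

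### 1.1 Contributions

All domains are finite, and $m$ counts the noisy non-root variables. The *risk* of an approximation is its worst error over the FCMs that induce the given GCM.

- **Upper bound (Proposition 1).** The FCM with independent responses, advocated in [4], has risk at most $H(E\mid Z)+m\log5$ on every query. The additional term does not depend on the domain sizes.
- **Matching lower bound (Proposition 2).** On a binary GCM with $5m+1$ variables and in-degree at most three, every inducing FCM has risk at least $m/2$ on one fixed query. The approximation of [1] has risk at most $2$ on that query.
- **Averaging (Propositions 3–5).** A mixture of FCMs can match [1] on any one query. For $N$ queries, the worst-case additional cost lies between $\log N-1$ and $\log N$. Over all queries, one bit of evidence can force risk $\Omega(m^{1/3})$, even if the approximating model may have dependent background variables. At individual root values, one bit of non-root evidence can force risk $m$ on every mixture.

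### 1.2 Structure

Section 2 fixes notation and recalls the bound of [1]. Section 3 defines coherence and states the upper bound. Sections 4 and 5 treat single models and averages of models. Section 6 discusses related work, and Section 7 concludes. The proofs are in the appendix.

## 2 Background

### 2.1 Causal models

Logarithms have base 2, $h$ is the binary entropy function, and $\oplus$ is addition modulo 2.

A *GCM* $M$ over $V=(V_1,\dots,V_n)$ consists of a directed acyclic graph and a conditional $p_i(\cdot\mid a)$ for each $V_i$ and each value $a$ of its parents $\mathrm{PA}_i$ [2]. It determines an observational law $p$ and interventional laws $p(\cdot\mid \mathrm{do}\,x)$. Let $Z$ be the set of roots. A non-root variable is *noisy* if at least one of its conditionals is not a point mass.

Following Balke and Pearl [3], we represent background variables by response functions. A *table* $F=(F_i)_i$ specifies a value $F_i(a)$ of $V_i$ for every parent value $a$. A root has a single entry. Solving $V_i=F_i(\mathrm{PA}_i)$ gives the factual values $V$. Replacing the equations of a set $X$ by $X=x$ gives the counterfactual values $V_x$.

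An *FCM inducing $M$* is a law of $F$ under which the functions $F_i$ are independent and $F_i(a)\sim p_i(\cdot\mid a)$ for all $i,a$. We write $\mathcal F(M)$ for the set of these laws. What the GCM leaves open is the dependence between different entries of the same $F_i$.

Our constructions use just one kind of noisy variable, which already appears in Example 1 of [1]. A *coin* is a binary variable with one binary parent, uniformly distributed for either parent value. Its response function has a unique representation

$$F(a)=u\oplus ba,\qquad u,b\in\{0,1\}.$$

We call $b$ its *slope*. Either fixed slope, together with a uniform $u$, gives the required conditional.

### 2.2 Counterfactuals and the entropy bound

A *query* $q$ consists of an intervention $X=x$, a set $E$ of evidence variables and a set $Y$ of target variables. The sets may overlap. Under $P\in\mathcal F(M)$, the true answer is $P(Y_x\mid e)$. For an approximate answer $Q(Y_x\mid e)$, put

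$$\mathrm{err}_q(P,Q)=\sum_e p(e)\,D\big(P(Y_x\mid e)\,\big\|\,Q(Y_x\mid e)\big),\qquad \mathrm{risk}_q(Q)=\sup_{P\in\mathcal F(M)}\mathrm{err}_q(P,Q).$$

The error equals the divergence between the two joint laws of $(E,Y_x)$, where $E$ has law $p$ in both.

With $W=Z\setminus X$, the approximation studied in [1] is

$$\tilde p(Y_x=y\mid e)=\sum_w p(y\mid \mathrm{do}\,x,w)\,p(w\mid e).$$

Proposition 1 of [1] states that, for every GCM and every query,

$$\mathrm{risk}_q(\tilde p)\le H(E\mid Z).\tag{1}$$

If $Z\subseteq E$ and $p(z)>0$, we also define the *risk at the root value $z$*, written $\mathrm{risk}_q(Q\mid z)$, by replacing the weights $p(e)$ with $p(e\mid z)$. Applying (1) to the GCM whose roots are fixed at $z$ gives

$$\mathrm{risk}_q(\tilde p\mid z)\le H(E\mid Z=z).\tag{2}$$

## 3 Coherent approximations

### 3.1 Three classes of models

**Example 1 (incoherence).** Let $X$ be constantly $0$, and let $Y$ be a coin with parent $X$. Observe $Y=1$ and ask what would have happened under $\mathrm{do}(X=0)$. Every inducing FCM answers $Y=1$ with certainty, but $\tilde p$ gives this probability $1/2$. Essentially this example is given in [4, footnote 1], which credits the objection to Beckers.

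To avoid this, one can fix a law $Q$ of the table and answer every query by $Q(Y_x\mid e)$. We consider three increasingly large classes.

1. $Q$ is a *single FCM* if $Q\in\mathcal F(M)$.
2. $Q$ is an *ensemble* if it is a mixture of members of $\mathcal F(M)$.
3. $Q$ is *coherent* if, under $Q$, the vector $V_x$ has law $p(\cdot\mid\mathrm{do}\,x)$ for every intervention, including the empty one.

Ensembles describe Bayesian prediction when the GCM is known. All members of $\mathcal F(M)$ have the same observational and interventional laws, so independent samples from those laws leave a prior on $\mathcal F(M)$ unchanged.

The third class allows any dependence between background variables that such samples cannot detect. It keeps the causal diagram, so a mechanism whose inputs are unchanged has an unchanged output. Intervening on $\mathrm{PA}_i$ shows that a coherent law satisfies $F_i(a)\sim p_i(\cdot\mid a)$. In particular, it respects all deterministic equations of $M$.

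### 3.2 An upper bound for independent responses

Let $Q^\circ\in\mathcal F(M)$ be the FCM in which all table entries are independent [4, 6].

**Proposition 1.** *For every finite-valued GCM with $m$ noisy variables and every query,*

$$\mathrm{risk}_q(Q^\circ)\le\min\{\,H(E\mid Z)+m\log5,\ \ H(V\mid Z)\,\}.$$

*If $Z\subseteq E$, the same bound holds at each root value $z$, with both entropies conditioned on $Z=z$.*

If the noisy variables are binary, the second bound is at most $m$. For larger domains it can be arbitrarily large, while the first still charges less than $2.33$ bits per noisy variable. Section A.1 proves a refinement that charges only for mechanisms whose inputs can change under the intervention.

**Example 2 (a chain of coins).** Consider $X\to V_1\to\dots\to V_m$, with $X$ constantly $0$ and each $V_i$ a coin. Take $\mathrm{do}(X=1)$ and $E=Y=V_m$. If all true slopes are $1$, the intervention certainly flips $V_m$. Under $Q^\circ$ it does so with probability $2^{-m}$, so the error is $m$.

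Here a better FCM exists. Make the first slope an independent fair bit and all other slopes $1$. This reproduces $\tilde p$ on the query and has risk at most $1$. The next section gives a model where no such repair is available.

## 4 Problem 1 – choosing one functional model – and a lower bound

### 4.1 Problem statement

An analyst knows $M$ exactly and is told the query in advance. She may choose any $Q\in\mathcal F(M)$, with unlimited computation. Can she guarantee a risk bounded by some function of $H(E\mid Z)$?

### 4.2 Construction and result

Think of two clients with one-bit states $S$ and $T$, who share $m$ components. A random scheduler assigns each component to one client. The component receives that client's state, but does not learn which client it serves.

Formally, the roots are $X$, which is constantly $0$, and fair bits $R_1,\dots,R_m$. Both $S_0$ and $T_0$ denote $X$. For $i=1,\dots,m$, the variable $B_i$ is a coin with parent $A_i$, and the other variables are deterministic:

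| | $A_i$ | $S_i$ | $T_i$ |
|---|---|---|---|
| $R_i=0$ | $S_{i-1}$ | $B_i$ | $T_{i-1}$ |
| $R_i=1$ | $T_{i-1}$ | $S_{i-1}$ | $T_{i-1}\oplus B_i$ |

This GCM $M_m$ has $5m+1$ binary variables, of which $m$ are noisy, and in-degree at most three. The query $q$ is

$$\mathrm{do}(X=1),\qquad Y=(S_m,T_m),\qquad E=(Z,S_m,T_m).$$

Thus $H(E\mid Z)\le2$. For $j\in\{0,1\}$, let $P_j\in\mathcal F(M_m)$ be the FCM in which all slopes equal $j$.

**Proposition 2.** *For every $m\ge1$ and every $Q\in\mathcal F(M_m)$,*

$$\max_{j\in\{0,1\}}\mathrm{err}_q(P_j,Q)\ge \frac m2,\qquad\text{whereas}\qquad \mathrm{risk}_q(\tilde p)\le2 .$$

*Moreover, one of the events "the intervention flips $S_m$" and "the intervention flips $T_m$" has $Q$-probability at most $(3/4)^m$. The first is certain under $P_1$, and the second is certain under $P_0$.*

The proof is in Section A.2. A change in the first client's state passes through a component only if its slope is $1$. A change in the second client's state passes only if the slope is $0$. A change that has been lost never returns. An FCM has to divide its probability between the two slopes independently at each component, so its losses accumulate.

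### 4.3 Discussion

Propositions 1 and 2 show that the worst-case additive cost of using a single FCM is $\Theta(m)$ bits. Two extensions are also proved in Section A.2.

**Remark 1 (both terms are needed together).** For every integer $k\ge1$, adding one noisy variable gives a query with $H(E\mid Z)\le k+2$ on which every inducing FCM has risk at least $k+m/2$. Hence $H(E\mid Z)+\Theta(m)$ is the correct form of the guarantee for large evidence as well.

**Remark 2 (exact independence and determinism are not needed).** Perturb each conditional of $M_m$, including those of the roots, by at most $(3/4)^m/(40m+8)$ in total variation. Every FCM inducing the perturbed GCM still has risk at least $m\log(4/3)-3$, while $\tilde p$ has risk at most $2$. This neighborhood is exponentially small, but it contains strictly positive models in which each variable depends on all its parents.

## 5 Problem 2 – averaging over functional models – and its limits

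### 5.1 Problem statement

Proposition 2 uses the independence of the slopes under $Q$. The ensemble $(P_0+P_1)/2$ has error at most one bit against either $P_j$. Can a suitable ensemble, or at least a coherent law, always recover (1) and (2)?

### 5.2 Results

#### 5.2.1 A given list of queries

**Proposition 3.**

*(a) For every finite-valued GCM and queries $q_1,\dots,q_N$ with evidence sets $E_1,\dots,E_N$, some ensemble $Q$ satisfies*

$$\mathrm{risk}_{q_j}(Q)\le H(E_j\mid Z)+\log N\qquad\text{for all }j.$$

*(b) For every $N\ge2$, there are a binary GCM with $4N-3$ variables and $N$ queries such that every coherent $Q$ has risk at least $\log N$ on one of them. Each query has one intervened variable, one evidence variable and one target variable.*

In particular, coherence costs nothing relative to (1) when there is one query and ensembles are allowed. Part (b) uses the following model.

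**Example 3 (the selector).** The roots $X_1,\dots,X_N$ are constantly $0$, and $C_1$ denotes $X_1$. For $j=2,\dots,N$, let

$$A_j=C_{j-1}\oplus X_j,\qquad B_j\text{ a coin with parent }A_j,\qquad C_j=C_{j-1}\oplus B_j .$$

Write $B_j=u_j\oplus b_jA_j$. Then $C_j=u_j\oplus C_{j-1}$ if $b_j=0$, and $C_j=u_j\oplus X_j$ if $b_j=1$. Consequently,

$$C_N=X_J\oplus\text{(a bit determined by the coins' response functions)},\tag{3}$$

where $J$ is the largest index with $b_J=1$, or $J=1$ if there is none. Exactly one input controls the output, and any input can be that one.

#### 5.2.2 All queries

Interventions on several variables give exponentially many queries. They turn the logarithmic loss into a polynomial one.

**Proposition 4.** *For every $N\ge2$, there is a binary GCM with $O(N^3)$ variables, in-degree at most two and $m=4N^2(N-1)$ noisy variables, containing two binary variables $E$ and $Y$ with the following property. For every coherent $Q$, some intervention gives a query $q$ with evidence $E$, target $Y$ and*

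$$\mathrm{risk}_q(Q)\ge \frac N{250}-1=\Omega(m^{1/3}).$$

*On all these queries, $\mathrm{risk}_q(\tilde p)\le1$.*

#### 5.2.3 Individual root values

The debugging questions of [1] concern a particular situation. If the roots record the workload or configuration, then (2) gives a guarantee for each value they can take. Under this requirement, ensembles lose linearly even on one query.

**Proposition 5.** *For every $m\ge1$, there are a binary GCM with $3m+1$ variables, $m$ of them noisy, and a query with $Z\subseteq E$ and $H(E\mid Z=z)\le1$ for all $z$, such that*

$$\min_{Q\ \mathrm{ensemble}}\ \max_{z:\,p(z)>0}\ \mathrm{risk}_q(Q\mid z)=m .$$

By Proposition 1, no GCM with $m$ binary noisy variables has a larger value. Propositions 3–5 are proved in Sections A.3–A.5.

### 5.3 Discussion

The approximation $\tilde p$ escapes these bounds because it does not share one probability budget among different questions. In the selector, it gives each of the $N$ inputs probability $1/2$ of flipping the output. For a coherent law, these $N$ probabilities must sum to one.

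Our lower bounds concern constructed models and the worst case over $\mathcal F(M)$, the same worst case as in (1). They do not show that coherent methods perform badly on typical systems. They also need not apply when further knowledge, such as monotonicity, excludes members of $\mathcal F(M)$.

## 6 Related work

The closest work is [1], which supplies the error criterion and the bound (1). It traces the formula $\tilde p$ to Pearl [2]. Galhotra and Halpern [4] discuss the inconsistency of that formula and propose independent responses as a modeling assumption. Beckers [5] develops a related nondeterministic semantics, and Haugh and Singal [6] use the independence copula as a benchmark. Proposition 1 bounds the error when this independence assumption is false.

Oberst and Sontag [7] select an FCM by the Gumbel-max construction, and Lorberbom et al. [8] learn generalizations of it. Proposition 2 applies to every rule that selects an inducing FCM. Priors over causal models are used in [9, 10, 11]. Propositions 3–5 cover averaging over such priors when they are supported on $\mathcal F(M)$.

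The non-identifiability of counterfactuals is classical. It has been quantified by bounds on individual probabilities [3, 6, 9], by the ambiguity of learned mechanisms [12], and by description lengths [13]. Our lower bounds measure a different loss. In our examples non-identifiability costs at most $H(E\mid Z)$, since $\tilde p$ achieves that, and the remaining error is caused by answering through a model. We know of no earlier lower bound of this kind, and of no earlier guarantee for independent responses whose excess over $H(E\mid Z)$ is independent of the domain sizes.

Proposition 3(a) is a direct application of Csiszár's information projection [14]. The random cuts in Lemma 1 are adapted from proofs of set-pair inequalities [15]. Its sum of reciprocal degrees is analogous to the Caro–Wei bound for independent sets [16].

## 7 Conclusions

The entropy guarantee of [1] cannot in general be attained by a coherent approximation. For a single FCM, the best general guarantee on finite domains is $H(E\mid Z)+\Theta(m)$, and independent responses attain this order. The same order is optimal for ensembles if the guarantee must hold at every root value.

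Two gaps remain. For a single FCM, we only locate the best coefficient of $m$ between $1/2$ and $\log5$. For ensembles that serve all queries with one bit of evidence, with the error averaged over the roots, we only locate the worst-case risk between $\Omega(m^{1/3})$ and $O(m)$.

## A Appendix

If an event $\Omega$ is determined by $(E,Y_x)$, data processing gives

$$\mathrm{err}_q(P,Q)\ge P(\Omega)\log\frac1{Q(\Omega)}-h(P(\Omega)).\tag{4}$$

In particular, the error is at least $\log(1/Q(\Omega))$ when $P(\Omega)=1$. If $Z\subseteq E$, the same holds conditionally on $Z=z$.

### A.1 Generalized version and proof of Proposition 1

Fix a query, a law $P\in\mathcal F(M)$ and a factual root value $z$ with $p(z)>0$. Write $V'=V_x$, and let $\mathrm{pa}_i(v)$ be the parent value of $V_i$ in a configuration $v$. Let $I$ index the noisy variables outside $X$, and put

$$c_i=P\big(\mathrm{pa}_i(V)\ne\mathrm{pa}_i(V')\mid z\big),\qquad i\in I.$$

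**Proposition 6.** *In this setting,*

$$D\big(P(E,V'\mid z)\,\big\|\,Q^\circ(E,V'\mid z)\big)\le\min\Big\{H(E\mid Z=z)+\sum_{i\in I}\big(h(c_i)+2c_i\big),\ \ H(V\mid Z=z)\Big\}.$$

This implies Proposition 1. The function $h(c)+2c$ has maximum $\log5$, attained at $c=4/5$. Data processing then gives the bound at each root value. Averaging over $z$ bounds the divergence between the laws of $(Z,E,V')$, and data processing gives the averaged bound.

We first introduce a kernel. Given $Z=z$, the vector $V'$ has the same law $p'=p(\cdot\mid\mathrm{do}\,x,w)$ under every member of $\mathcal F(M)$, because the non-root response functions are independent of the roots. For $v$ with $p(v\mid z)>0$ and any configuration $v'$, define

$$K_i(v,v')=\begin{cases}1,&\mathrm{pa}_i(v)\ne\mathrm{pa}_i(v'),\\[4pt] \dfrac{\mathbf 1[v_i=v'_i]}{p_i(v_i\mid \mathrm{pa}_i(v))},&\mathrm{pa}_i(v)=\mathrm{pa}_i(v'),\end{cases}\qquad K=\prod_{i\in I}K_i .$$

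Call $(v,v')$ *compatible* if $p(v\mid z)>0$, $p'(v')>0$, and for each $i\in I$, equality of the parent values implies $v_i=v'_i$. Compatible pairs have $K\ge1$. Under $P(\cdot\mid z)$, the pair $(V,V')$ is almost surely compatible.

**Lemma 1.** *Let $(v^k,\bar v^k)$ be finitely many compatible pairs, with weights $\lambda_k>0$ summing to one. For $\alpha\in[0,1]^I$, put*

$$d_k=\sum_l\lambda_lK(v^l,\bar v^k),\qquad \rho_k=\prod_{i\in I:\ \mathrm{pa}_i(v^k)=\mathrm{pa}_i(\bar v^k)}\alpha_i\ \prod_{i\in I:\ \mathrm{pa}_i(v^k)\ne\mathrm{pa}_i(\bar v^k)}\frac{1-\alpha_i}4 .$$

*Then $\sum_k\lambda_k\rho_k/d_k\le1$.*

*Proof.*

**Step 1: a random test.** Independently for each $i\in I$, put $i$ into a set $I_0$ with probability $\alpha_i$. Otherwise, choose a uniformly random subset $L_i$ of the domain of $\mathrm{PA}_i$. Say that $k$ *passes* if

- $\mathrm{pa}_i(v^k)=\mathrm{pa}_i(\bar v^k)$ for all $i\in I_0$, and
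- $\mathrm{pa}_i(v^k)\in L_i$ and $\mathrm{pa}_i(\bar v^k)\notin L_i$ for all $i\in I\setminus I_0$.

Index $k$ passes with probability $\rho_k$. It therefore suffices to fix a test, let $\mathcal C$ be its set of passing indices, and prove

$$\sum_{k\in\mathcal C}\lambda_k/d_k\le1.\tag{5}$$

**Step 2: the kernel is symmetric on $\mathcal C$.** Let $k,l\in\mathcal C$. If $i\notin I_0$, the set $L_i$ separates $\mathrm{pa}_i(v^l)$ from $\mathrm{pa}_i(\bar v^k)$, so $K_i(v^l,\bar v^k)=1$. If $i\in I_0$, compatibility shows that $\bar v^k$ agrees with $v^k$ on both $\mathrm{PA}_i$ and $V_i$. Hence

$$K(v^l,\bar v^k)=\Gamma_{lk}:=\prod_{i\in I_0}K_i(v^l,v^k).$$

The matrix $\Gamma$ is symmetric and nonnegative, with positive diagonal.

**Step 3: a quadratic inequality.** Take real numbers $(t_k)_{k\in\mathcal C}$ and fix $i$. Let $t(a,y)$ be the sum of those $t_k$ for which $\mathrm{pa}_i(v^k)=a$ and $v^k_i=y$. Summing only over $y$ with $p_i(y\mid a)>0$, Cauchy–Schwarz gives

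$$\sum_{k,l}t_kt_l\big(K_i(v^l,v^k)-1\big)=\sum_a\Bigg[\sum_y\frac{t(a,y)^2}{p_i(y\mid a)}-\Big(\sum_yt(a,y)\Big)^2\Bigg]\ge0 .$$

So each matrix $(K_i(v^l,v^k)-1)_{l,k}$ is positive semidefinite. Expanding $\prod_{i\in I_0}(1+(K_i-1))$ expresses $(\Gamma_{lk}-1)_{l,k}$ as a sum of entrywise products of these matrices. By the Schur product theorem, such products are positive semidefinite. Therefore

$$\Big(\sum_kt_k\Big)^2\le\sum_{k,l}t_kt_l\Gamma_{lk}.\tag{6}$$

**Step 4: reciprocal degrees.** For $k\in\mathcal C$, let $g_k=\sum_{l\in\mathcal C}\lambda_l\Gamma_{lk}$. Then $0<g_k\le d_k$. Put $s=\sum_{k\in\mathcal C}\lambda_k/g_k$. Using (6) with $t_k=\lambda_k/g_k$, and then the symmetry of $\Gamma$, we obtain

$$s^2\le\sum_{k,l\in\mathcal C}\frac{\lambda_k\lambda_l\Gamma_{lk}}{g_kg_l}\le\sum_{k,l\in\mathcal C}\lambda_k\lambda_l\Gamma_{lk}\cdot\frac12\Big(\frac1{g_k^2}+\frac1{g_l^2}\Big)=s .$$

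Thus $s\le1$, which implies (5). ∎

*Proof of Proposition 6.* Let $p(v\mid z)>0$ and $p'(v')>0$. Given $z$, the event $\{V=v,V'=v'\}$ prescribes $F_i(\mathrm{pa}_i(v))$ for each non-root variable. For each non-root variable outside $X$, it also prescribes $F_i(\mathrm{pa}_i(v'))$.

Under $Q^\circ$, these two entries are independent if the parent values differ, and are the same entry otherwise. Deterministic variables contribute a factor of one. Therefore

$$Q^\circ(v,v'\mid z)=p(v\mid z)\,p'(v')\,K(v,v').\tag{7}$$

For $e$ with $p(e\mid z)>0$, summing over the $v$ that agree with $e$ gives

$$Q^\circ(e\mid z,v')=p(e\mid z)\,d_e(v'),\qquad d_e(v'):=\sum_vp(v\mid z,e)K(v,v').$$

In what follows, expectations are under $P(\cdot\mid z)$. Since $V'$ has law $p'$ in both models, the divergence in the proposition is

$$\mathbb E\log\frac{P(E\mid z,V')}{Q^\circ(E\mid z,V')}\ \le\ \mathbb E\log\frac1{Q^\circ(E\mid z,V')}\ =\ H(E\mid Z=z)+\mathbb E\log\frac1{d_E(V')}.\tag{8}$$

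For each $e$, apply Lemma 1 to the support and weights of $P(V,V'\mid z,e)$, with $\alpha_i=1-c_i$. The first marginal of this law is $p(\cdot\mid z,e)$, so $d_k=d_e(\bar v^k)$. Write $\rho(V,V')$ for the product defined in the lemma, which is almost surely positive. Averaging over $e$ gives $\mathbb E[\rho(V,V')/d_E(V')]\le1$. By Jensen's inequality,

$$\mathbb E\log\frac1{d_E(V')}\le\mathbb E\log\frac1{\rho(V,V')}=\sum_{i\in I}\big(h(c_i)+2c_i\big).$$

With (8), this proves the first bound.

For the second, (7) and compatibility give, almost surely,

$$Q^\circ(E\mid z,V')\ge Q^\circ(V\mid z,V')\ge p(V\mid z).$$

So the middle term of (8) is at most $H(V\mid Z=z)$. ∎

### A.2 Proof of Proposition 2 and Remarks 1 and 2

For a binary variable, let $\delta$ denote the XOR of its factual and counterfactual values. Then $\delta S_0=\delta T_0=1$, $\delta R_i=0$ and $\delta B_i=b_i\,\delta A_i$, where $b_i$ is the slope of $B_i$. The defining equations give

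$$(\delta S_i,\delta T_i)=\begin{cases}(b_i\,\delta S_{i-1},\ \delta T_{i-1}),&R_i=0,\\ (\delta S_{i-1},\ (1-b_i)\,\delta T_{i-1}),&R_i=1.\end{cases}$$

Consequently,

$$\delta S_m=\prod_{i:R_i=0}b_i,\qquad \delta T_m=\prod_{i:R_i=1}(1-b_i).\tag{9}$$

Both quantities are determined by $(E,Y_x)$. Under $P_1$ we always have $\delta S_m=1$, and under $P_0$ we always have $\delta T_m=1$.

Let $Q\in\mathcal F(M_m)$ and $\beta_i=Q(b_i=1)$. Under $Q$, the slopes and the scheduler bits are mutually independent. Hence $Q(\delta S_m=1\mid R=r)=\prod_{i:r_i=0}\beta_i$. Applying (4) at each $r$ and averaging yields

$$\mathrm{err}_q(P_1,Q)\ge\frac12\sum_{i=1}^m\log\frac1{\beta_i}.$$

In the same way,

$$\mathrm{err}_q(P_0,Q)\ge\frac12\sum_{i=1}^m\log\frac1{1-\beta_i}.$$

Since $\beta_i(1-\beta_i)\le1/4$, the two errors sum to at least $m$. The bound for $\tilde p$ is (1). Finally, (9) gives

$$Q(\delta S_m=1)\,Q(\delta T_m=1)=\prod_{i=1}^m\frac{1+\beta_i}2\cdot\frac{2-\beta_i}2\le\Big(\frac9{16}\Big)^m,$$

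so one of the two factors is at most $(3/4)^m$. ∎

*Proof of Remark 1.* Add a variable $G$ with parent $X$, uniform on the integers modulo $2^k$ for either parent value. Include it in both $E$ and $Y$.

For any inducing FCM $Q$, some $c$ satisfies $Q(F_G(1)-F_G(0)=c)\le2^{-k}$. Extend the $P_j$ supplied by Proposition 2 by taking $F_G(0)$ uniform and $F_G(1)=F_G(0)+c$. In both models, the pair $(G,G_x)=(F_G(0),F_G(1))$ is independent of all other factual and counterfactual values. The divergences therefore add, and this pair contributes at least $k$. ∎

*Proof of Remark 2.* Let $M'$ be the perturbed GCM and $\eta=(3/4)^m$. We may assume $\eta\le1/2$, since otherwise the claimed lower bound is negative.

A table has at most $8(5m+1)$ entries. Pass each entry independently through the channel given by a maximal coupling of its marginals under the two GCMs. This maps $\mathcal F(M')$ into $\mathcal F(M_m)$ and changes the table with probability at most $\eta$. The same construction works in the other direction.

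Given $Q'\in\mathcal F(M')$, apply the last part of Proposition 2 to its image. This gives an event $\Omega$ and an index $j$ with $Q'(\Omega)\le2\eta$ and $P_j(\Omega)=1$. The image $P'\in\mathcal F(M')$ of $P_j$ has $P'(\Omega)\ge1-\eta$. By (4) and $\eta\log(1/\eta)\le1$,

$$\mathrm{err}_q(P',Q')\ge(1-\eta)\log\frac1{2\eta}-1\ge\log\frac1\eta-3 .$$

The evidence still contains only two non-root bits, so (1) bounds the risk of $\tilde p$ by $2$. ∎

### A.3 Proof of Proposition 3

(a) We use the following theorem of Csiszár [14]. Let $\mathcal C$ be a closed convex set of laws on a finite set, and let $\tau$ be a law such that $D(\mu\|\tau)<\infty$ for some $\mu\in\mathcal C$. Then $D(\cdot\|\tau)$ has a minimizer $\mu^*$ on $\mathcal C$, and

$$D(\mu\|\tau)\ge D(\mu\|\mu^*)+D(\mu^*\|\tau)\qquad\text{for all }\mu\in\mathcal C.$$

Fix the query $q_j$, and let $\mathcal C$ be the convex hull of the laws of its pair $(E_j,Y_x)$ under the members of $\mathcal F(M)$. The set $\mathcal F(M)$ is a continuous image of a finite product of polytopes, so $\mathcal C$ is compact.

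Take $\tau(e,y)=p(e)\,\tilde p(Y_x=y\mid e)$. By (1), every FCM has divergence at most $H(E_j\mid Z)$ from $\tau$. The minimizer $\mu^*$ is realized by an ensemble $Q_j$, and the theorem gives $\mathrm{risk}_{q_j}(Q_j)\le H(E_j\mid Z)$.

The ensemble $Q=\frac1N\sum_jQ_j$ satisfies $Q\ge Q_j/N$ pointwise. Replacing $Q_j$ by $Q$ therefore increases each error by at most $\log N$.

(b) In the selector, let $q_j$ have intervention $X_j=1$ and $E=Y=C_N$. By (3), this intervention flips $C_N$ exactly when $J=j$. For any coherent $Q$, some $j$ has $Q(J=j)\le1/N$.

Fix $b_j=1$ and all other slopes at $0$; for $j=1$, fix all slopes at $0$. With independent uniform $u_2,\dots,u_N$, this is an inducing FCM under which $J=j$ surely. By (4), the error is at least $\log N$. ∎

### A.4 Proof of Proposition 4

Take $k=4N^2$ disjoint copies of the selector with $N$ inputs. Let $O_1,\dots,O_k$ be their outputs, and define

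$$\sigma=\sum_{i=1}^k(-1)^{O_i},\qquad E=\mathbf 1[\sigma\ge N],\qquad Y=\mathbf 1[\sigma\le-N].$$

A binary counter computes $E$ and $Y$ using $O(k\log k)$ deterministic gates of in-degree at most two. The GCM thus has the stated size.

For $\mathbf j\in\{1,\dots,N\}^k$, consider the intervention that sets input $j_i$ of copy $i$ to $1$, for every $i$. Let $\sigma_{\mathbf j}$ be the resulting counterfactual sum, and let

$$\Omega_{\mathbf j}=\{\sigma\ge N,\ \sigma_{\mathbf j}\le-N\}.$$

This event is determined by the evidence and the counterfactual target.

**The event has constant probability under some FCM.** Let $P_{\mathbf j}$ have fixed slopes such that copy $i$ selects input $j_i$. The intervention then flips all outputs, so $\sigma_{\mathbf j}=-\sigma$.

The outputs are independent fair bits, so $\mathbb E\sigma^2=k$ and $\mathbb E\sigma^4\le3k^2$. The Paley–Zygmund inequality gives

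$$P_{\mathbf j}(\sigma^2\ge k/4)\ge\Big(\frac34\Big)^2\frac{(\mathbb E\sigma^2)^2}{\mathbb E\sigma^4}\ge\frac3{16}.$$

Since $k/4=N^2$, symmetry yields $P_{\mathbf j}(\Omega_{\mathbf j})\ge3/32$.

**One of the events is very unlikely under $Q$.** Fix a table of positive $Q$-probability for which $\sigma\ge N$, and draw $\mathbf j$ uniformly at random. By (3), the indicators $\xi_i$ that output $i$ flips are independent Bernoulli variables with mean $1/N$. Their independence comes from $\mathbf j$ and requires no assumption on $Q$.

The sum

$$\sigma_{\mathbf j}=\sum_i(-1)^{O_i}(1-2\xi_i)$$

has mean $(1-2/N)\sigma\ge0$ and variance at most $4k/N=16N$. Each summand is within $2$ of its mean.

Bernstein's inequality [17] states that a sum of independent centered variables, each bounded in absolute value by $c$ and with total variance at most $v$, is at most $-t$ with probability at most $\exp(-t^2/(2v+2ct/3))$. Taking $t=N$, $v=16N$ and $c=2$ gives

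$$\Pr_{\mathbf j}(\sigma_{\mathbf j}\le-N)\le \exp(-3N/100).$$

Tables with $\sigma<N$ belong to no $\Omega_{\mathbf j}$. Averaging over the table therefore shows that some $\mathbf j$ has $Q(\Omega_{\mathbf j})\le\exp(-3N/100)$. For this intervention, (4) gives

$$\mathrm{err}_q(P_{\mathbf j},Q)\ge\frac3{32}\cdot\frac{3N}{100\ln2}-1\ge\frac N{250}-1 .$$

The bound for $\tilde p$ follows from (1), because $E$ is binary. ∎

### A.5 Proof of Proposition 5

The roots are $S_0=X$, which is constantly $0$, and fair bits $R_1,\dots,R_m$. For $i=1,\dots,m$, let $B_i$ be a coin with parent $S_{i-1}$, and put

$$S_i=B_i\oplus R_iS_{i-1}.$$

Take $\mathrm{do}(X=1)$, $Y=S_m$ and $E=(Z,S_m)$. In the notation of Section A.2, $\delta S_i=(b_i\oplus R_i)\,\delta S_{i-1}$. Thus the intervention flips $S_m$ exactly when the slope vector $b$ is the bitwise complement $\bar R$ of $R$.

In every member of $\mathcal F(M)$, the vector $R$ is uniform and independent of $b$. The same is therefore true in every ensemble $Q$. Choose $r$ with $Q(b=\bar r)\le2^{-m}$. Then

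$$Q(\delta S_m=1\mid R=r)\le2^{-m}.$$

Under the FCM with fixed slopes $\bar r$, this conditional probability is one. By (4), the risk at this root value is at least $m$.

Conversely, $H(V\mid Z=z)\le m$ for every $z$. By Proposition 1, $Q^\circ$ has risk at most $m$ at every root value. ∎
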